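# Spectral Fingerprints: Minimax Recovery of Spectral Ratings from Independently Sampled Prompts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral Ratings score a model by whitening its rewards with the second moment of a benchmark's prompt embeddings. A benchmark is only a sample, however, and whitening amplifies the directions where that sample is thinnest. We determine how accurately the ratings of the underlying prompt source can be recovered from $N$ independent prompts, assuming only that embeddings lie in the unit ball of $\mathbb R^d$ and rewards lie in $[0,1]$. Let the ridge parameter satisfy $1/\log d\le\gamma\le d^{1/15}$ and $\gamma\le N/d$. As $d\to\infty$, the minimax error is of order $(\gamma\log d)^{-1/2}$ for the whole spectrum in Wasserstein distance, and of order $\min\{1,\sqrt{\log d/\gamma}\}$ for the Spectral Minimum and Maximum. For the Spectral Average with $1/\log d\ll\gamma\ll\log d$, it is $\exp(-(2+o(1))\sqrt{\gamma\log d})$, whereas the rating computed on the benchmark can err by order $\min\{1,1/\gamma\}$. In particular, at $\gamma/N=1/d$, only $O(d/\log d)$ prompts recover the average and the spectrum to any fixed accuracy, although they span a vanishing fraction of the space. The key tool is a **spectral fingerprint**, which extends the repeat counts of unseen-species estimation to vectors that never repeat.

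**KEYWORDS:** Foundation Model Evaluation, Spectral Analysis, Minimax Estimation, Unseen Species

## 1 INTRODUCTION

Leaderboards usually report mean reward, so the topics that happen to be common in a benchmark count the most. Kaisers et al. [1] proposed *Spectral Ratings* to counter this bias. They embed the prompts and compare the reward-weighted second moment of the embeddings with the unweighted one. The generalized eigenvalues form a capability spectrum, whose mean and extremes rate the model. Their theory bounds how far the mean moves when clones are added to a given benchmark. It leaves open the question behind the method: does a biased benchmark contain enough information to recover these ratings for the source it was drawn from?

The difficulty is that the rarest directions receive the largest weights, and many may be absent from the sample. When prompts fall into disjoint categories, there is a known remedy: the numbers of categories seen once, twice, and so on predict the categories never seen [2–4]. Embedded prompts have no such categories and may never repeat. Estimators of covariance spectra avoid counting [5, 6], but their guarantees assume that each observation is a linear image of a vector with independent coordinates. Clustered prompts violate this assumption.

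We show that neither categories nor independent coordinates are needed. The optimal rates over all embedding geometries equal those for orthogonal categories. Table 1 summarizes them.

| Target | Minimax error | Worst-case error of the benchmark's own rating |
|---|---|---|
| Spectral Average | $e^{-(2+o(1))\sqrt{\gamma\log d}}$ | $\gtrsim\min\{1,\gamma^{-1}\}$ |
| Whole spectrum | $\asymp(\gamma\log d)^{-1/2}$ | $\gtrsim\min\{1,\gamma^{-1/2}\}$ |
| Spectral Min, Max | $\asymp\min\{1,\sqrt{\log d/\gamma}\}$ | minimax order |

*Table 1: Errors from $N\ge\gamma d$ independent prompts, for $1/\log d\le\gamma\le d^{1/15}$ and $d\to\infty$. The first minimax entry requires $1/\log d\ll\gamma\ll\log d$.*

Our contributions are as follows. **Spectral Fingerprints (Sections 3.1 and 4.1):** We replace repeat counts by the trace of an ordered product of rank-one contractions. Its mean is explicit, and its variance bound is linear in $d$ for every source and sample size. **Optimal Recovery (Sections 3.2 and 4.2, Appendix A):** We build estimators of the Spectral Average and the spectrum from this statistic. **Matching Limits (Section 4.3, Appendix B):** We prove the corresponding lower bounds, including the constant $2$ in the exponent. At fixed small accuracy, measuring a model's worst blind spot takes order $\log^2 d$ times as many prompts as measuring its spectrum.

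## 2 BACKGROUND

This section defines the recovery problem, reviews its categorical case, and lists the standard tools that we use. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $L=\log d$ and take $d$ sufficiently large.

### 2.1 Sources and Spectral Ratings

A **source** is any distribution of pairs $(v,r)$, with an embedding $v\in\mathbb R^d$, $\|v\|\le1$, and a reward $r\in[0,1]$. The reward may depend on $v$ in any way. A benchmark consists of $N$ independent draws $(v_i,r_i)$. Define

$$\hat C=\sum_i v_iv_i^T,\qquad \hat A=\sum_i r_iv_iv_i^T,\qquad C=N\,\mathbb E[vv^T],\qquad A=N\,\mathbb E[r\,vv^T].$$

The ratings of [1] are the eigenvalues of $(\hat C+\gamma I)^{-1}\hat A$. We call them the **plug-in ratings**. The **source ratings** are the eigenvalues $\lambda_1,\dots,\lambda_d\in[0,1]$ of $(C+\gamma I)^{-1}A$. They define the spectrum $\nu=\frac1d\sum_j\delta_{\lambda_j}$, the Spectral Average $\bar\lambda=\int\lambda\,d\nu$, and the extremes $\lambda_{\min}$ and $\lambda_{\max}$.

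The source ratings depend only on the source and the **resolution** $\theta=\gamma/N$. They are what an unlimited benchmark would report at that resolution. If the embeddings are standard basis vectors, and category $j$ has probability $p_j$ and mean reward $q_j$, then $\lambda_j=q_jp_j/(p_j+\theta)$.

### 2.2 Minimax Error

The minimax error of a target is the infimum, over possibly randomized estimators that know $(d,N,\theta)$, of the largest expected error over all sources. We write $R_{\rm avg}$, $R_{\min}$ and $R_{\max}$ for the three scalar ratings under absolute error. We write $R_{\rm spec}$ for $\nu$ under the Wasserstein distance $W_1$. Between two spectra of $d$ eigenvalues, $W_1$ is the mean absolute difference of the sorted lists.

### 2.3 Estimating the Unseen

For distributions on $d$ categories, Valiant and Valiant [3] showed that order $d/\log d$ samples recover the sorted probabilities to fixed accuracy. Optimal rates are known for this problem [7], for support size [8], and for populations of coin biases [9]. Smoothed Good–Toulmin estimators extrapolate by a logarithmic factor [2, 4], and Polyanskiy and Wu [10] found the exact exponent of their error by complex analysis. We borrow from this work the ideas of Poisson sampling, extrapolation by analytic functions, and lower bounds from nearly identical Poisson mixtures.

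### 2.4 Standard Tools

**Poisson benchmarks.** A Poisson benchmark has $\mathrm{Poi}(N)$ prompts. We give them independent uniform arrival times in $[0,1]$ and list them in order of arrival. This yields a Poisson process $\Xi$ of points $x=(t,v,r)$ with some intensity measure $\mu$. For bounded measurable $F$ and $f$, the Poincaré inequality and the Mecke formula [11, Theorems 18.7 and 4.1] state

$$\operatorname{Var}F(\Xi)\le\int\mathbb E|F(\Xi+\delta_x)-F(\Xi)|^2\,d\mu(x),\qquad \mathbb E\sum_{x\in\Xi}f(x,\Xi-\delta_x)=\int\mathbb Ef(x,\Xi)\,d\mu(x).$$

For complex $F$, the variance is $\mathbb E|F-\mathbb EF|^2$.

A benchmark of exactly $N$ prompts can simulate a Poisson benchmark of mean $n\le N-N^{2/3}$, by keeping its first $\mathrm{Poi}(n)$ prompts. This fails with probability at most $e^{-N^{1/3}/2}$. We hold $\theta$ fixed, so the target is unchanged and $\gamma$ becomes $n\theta$.

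**Moment matching.** Let $\mu_k=\int T_k(2\lambda-1)\,d\nu$, where $T_k$ is the Chebyshev polynomial. Given estimates $\hat\mu_1,\dots,\hat\mu_K$, let $\hat\nu$ be a probability measure on $[0,1]$ whose corresponding moments are closest to them in $\ell_1$. Then

$$W_1(\hat\nu,\nu)\lesssim\frac1K+\sum_{k=1}^K|\hat\mu_k-\mu_k|.\tag{1}$$

Indeed, by Jackson's theorem, a 1-Lipschitz function vanishing at $0$ is within $O(1/K)$ of a polynomial of degree $K$. That polynomial is $O(1)$ on $[0,1]$, so its Chebyshev coefficients are $O(1)$. A similar argument is used in [6].

## 3 METHOD: SPECTRAL FINGERPRINTS

We first define a statistic that plays the role of repeat counts. We then integrate it against a kernel that extrapolates beyond the observed sample size.

### 3.1 Counting Without Repeats

For a measurable function $\eta:[0,1]\to\mathbb C$, define the **spectral fingerprint**

$$\Phi(\eta)=\operatorname{Tr}(I-Q),\qquad Q=\big(I-\eta(r_1)v_1v_1^T\big)\big(I-\eta(r_2)v_2v_2^T\big)\cdots,\tag{2}$$

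where the product runs over all prompts in order. For orthogonal categories and constant $\eta=1-z$, it equals $\sum_j(1-z^{Z_j})$, where $Z_j$ counts category $j$. In that case it records how many categories were seen each number of times.

In general, expanding the product gives

$$\Phi(\eta)=\operatorname{Tr}\big((I+DG^{\uparrow})^{-1}DG\big).$$

Here $G$ is the Gram matrix of the embeddings, $G^\uparrow$ is its strictly upper triangular part, and $D=\operatorname{diag}(\eta(r_i))$. Thus $\Phi$ is a generating function for the increasing cycles of Kong and Valiant [6]. They bound the variance separately for each cycle length, using independent coordinates. We keep the product intact and restrict $\eta$ to a disc

$$\mathbb D_a=\{z\in\mathbb C:\operatorname{Re}z\ge a|z|^2\},\qquad a>\tfrac12.$$

Each factor in (2) is then a contraction. Telescoping also gives $|\Phi(\eta)|\le\sum_i|\eta(r_i)|$, which justifies the integrals below and their exchange with expectations.

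### 3.2 Extrapolating the Log-Determinant

All source ratings are encoded in the function

$$g(\zeta)=-\int\log(1-\zeta\lambda)\,d\nu=\frac1d\log\frac{\det(C+\gamma I)}{\det(C-\zeta A+\gamma I)},\qquad 0\le\zeta\le\tfrac12.$$

Fix a tuning parameter $\tau>0$ and put $a=\frac12+\frac1\tau$. We use three standard expressions for a normalized Bessel function:

$$J(x)=\sum_{k\ge0}\frac{(-\tau x)^k}{k!\,(k+1)!}=\frac1{2\pi i\tau}\int_{\operatorname{Re}w=a}e^{\tau w-x/w}\frac{dw}{w^2}=\frac2\pi\int_{-1}^1\sqrt{1-u^2}\,\cos(2u\sqrt{\tau x})\,du.\tag{3}$$

Both integrals can be checked term by term. The last one shows that $|J(x)|\le1$ for $x\ge0$, and that

$$\varepsilon:=\frac1{J(-\gamma)}<1,\qquad \varepsilon\lesssim(1+\gamma\tau)^{3/4}e^{-2\sqrt{\gamma\tau}}.\tag{4}$$

Define

$$\hat\Lambda(\zeta)=\frac{\varepsilon}{2\pi i\tau}\int_{\operatorname{Re}w=a}\frac{e^{\tau w}}{w^2}\int_0^1e^{\gamma(1-t)/w}\;\Phi\Big(r\mapsto\frac{t(1-\zeta r)}{w}\Big)\frac{dt}{t}\,dw.\tag{5}$$

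This quantity is real by conjugate symmetry. Our estimators of $g$ and of the Spectral Average are

$$\hat g(\zeta)=\frac{\hat\Lambda(0)-\hat\Lambda(\zeta)}d,\qquad \hat\lambda=\frac{\hat g(\varepsilon/2)}{\varepsilon/2}.$$

## 4 THEORETICAL ANALYSIS

We state the main theorem, establish the properties of the fingerprint, and then treat the ratings in turn.

**Theorem 4.1 (Minimax Recovery).** *Let $d\to\infty$, with $\theta\le1/d$ and $1/\log d\le\gamma=N\theta\le d^{1/15}$.*

*(a) If also $\gamma\log d\to\infty$ and $\gamma=o(\log d)$, then*
$$R_{\rm avg}=\exp\Big(-(2+o(1))\sqrt{\gamma\log d}\Big).$$

*(b) $R_{\rm spec}\asymp(\gamma\log d)^{-1/2}$.*

*(c) $R_{\min}\asymp R_{\max}\asymp\min\{1,\sqrt{\log d/\gamma}\}$.*

*The lower bounds hold even when all embeddings are standard basis vectors and all rewards are binary.*

The upper bound in (a) is proved in Section 4.2, and part (c) in Section 4.3. Appendix A proves the upper bound in (b), and Appendix B proves the lower bounds in (a) and (b). The hypotheses give $N\ge d/\log d$, so the cost of simulating a Poisson benchmark is negligible throughout.

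**Corollary 4.2 (Recovery Without Regularization).** *Suppose that $\mathbb E[vv^T]\succeq\theta_0I$ for a known $\theta_0$, that $d\to\infty$, and that $N\theta_0\log d\to\infty$. Then the spectrum of $C^{-1}A$, in $W_1$, and its mean can be estimated with uniformly vanishing expected error.*

*Proof.* Put $s=N\theta_0L$ and $\theta=\min\{\theta_0/\sqrt s,\,1/N\}$. Taking traces shows that $\theta_0\le1/d$. Also $\gamma\le1$ and $\gamma L\to\infty$, so Theorem 4.1(b) applies. The ridge changes every generalized Rayleigh quotient, and hence every eigenvalue, by at most $\theta/\theta_0\to0$. □

When $\theta_0\asymp1/d$, this recovers the unregularized spectrum from $o(d)$ prompts. At that sample size $\hat C$ is singular.

### 4.1 Mean and Variance of the Fingerprint

**Theorem 4.3 (Fingerprint Bound).** *Consider a Poisson benchmark from any source. Let $\eta$ take values in $\mathbb D_a$ with $a>\frac12$, and put $S=N\,\mathbb E[\eta(r)vv^T]$. Then*

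$$\mathbb E\Phi(\eta)=\operatorname{Tr}(I-e^{-S}),\qquad \operatorname{Var}\Phi(\eta)\le\frac{d-\|e^{-S}\|_F^2}{2a-1}.$$

*Proof.* Given that there are $k$ prompts, the factors of $Q$ are independent, so its mean is $(I-S/N)^k$. Averaging over $k$ gives $\mathbb EQ=e^{-S}$.

Write $Q=Q_{<t}Q_{>t}$ for the products before and after time $t$. Inserting a prompt $(v,r)$ at time $t$ changes $\Phi$ by $\eta(r)\,v^TQ_{>t}Q_{<t}v$. Since $Q_{>t}$ is a contraction, the Poincaré inequality and the Mecke formula give

$$\operatorname{Var}\Phi\le N\int_0^1\mathbb E\big[|\eta(r)|^2\|Q_{<t}v\|^2\big]\,dt=\mathbb E\sum_i|\eta(r_i)|^2\|Q_{<t_i}v_i\|^2.\tag{6}$$

For any complex matrix $X$ and any $z\in\mathbb D_a$,

$$\|X\|_F^2-\|X(I-zvv^T)\|_F^2=\big(2\operatorname{Re}z-|z|^2\|v\|^2\big)\|Xv\|^2\ge(2a-1)|z|^2\|Xv\|^2.$$

Applying this to successive partial products bounds the sum in (6) by $(d-\|Q\|_F^2)/(2a-1)$. Finally, $\mathbb E\|Q\|_F^2\ge\|\mathbb EQ\|_F^2$. □

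The norm identity is the usual one for Kaczmarz iterations [12]. Here it shows that a prompt can influence the fingerprint only by consuming part of a total budget of $d$. This holds however skewed or clustered the source is.

### 4.2 Recovering the Spectral Average

Let $d_*=\operatorname{Tr}(I-e^{-4C})\le d$.

**Proposition 4.4 (Extrapolation Error).** *Consider a Poisson benchmark from any source, and any $\gamma,\tau>0$. Put $B=e^{\tau/2+2\gamma}\sqrt{d_*/\tau}\,/d$. For $0\le\zeta\le\frac12$,*

$$|\mathbb E\hat g(\zeta)-g(\zeta)|\le\varepsilon g(\zeta),\qquad \sqrt{\operatorname{Var}\hat g(\zeta)}\le8\varepsilon B.$$

*Consequently, $\mathbb E|\hat\lambda-\bar\lambda|\le2\varepsilon\bar\lambda+16B$.*

*Proof.* By Theorem 4.3, the fingerprint in (5) has mean $\operatorname{Tr}(I-e^{-t(C-\zeta A)/w})$. Hence $\mathbb E\hat\Lambda(\zeta)=\operatorname{Tr}\ell(C-\zeta A)$, where $\ell(x)$ is (5) with the fingerprint replaced by $1-e^{-tx/w}$. Differentiate in $x$ and use

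$$\frac1w\int_0^1e^{\gamma(1-t)/w}e^{-tx/w}\,dt=\frac{e^{\gamma/w}-e^{-x/w}}{\gamma+x}.$$

Together with (3), this gives

$$\ell'(x)=\frac{1-\varepsilon J(x)}{\gamma+x}.$$

So $\ell'(x)$ is within a factor $1\pm\varepsilon$ of $1/(\gamma+x)$ for every $x\ge0$. Now compare

$$\mathbb E\hat g(\zeta)=\frac1d\int_0^\zeta\operatorname{Tr}\big(A\,\ell'(C-uA)\big)\,du\quad\text{and}\quad g(\zeta)=\frac1d\int_0^\zeta\operatorname{Tr}\big(A(C-uA+\gamma I)^{-1}\big)\,du.$$

Both $A$ and $C-uA$ are positive semidefinite, so the bias bound follows.

For the variance, the function $r\mapsto t(1-\zeta r)/w$ takes values in $\mathbb D_{a/t}$, and $2a/t-1\ge2/(t\tau)$. Since $\operatorname{Re}(1/w)\le2$ and $C-\zeta A\preceq C$, the numerator in Theorem 4.3 is at most $d_*$. The fingerprint therefore has standard deviation at most $\sqrt{t\tau d_*/2}$.

On the contour, $|e^{\tau w}|=e^{1+\tau/2}$, $|e^{\gamma(1-t)/w}|\le e^{2\gamma}$, and $\frac1{2\pi}\int|w|^{-2}|dw|\le1$. Minkowski's inequality gives

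$$\sqrt{\operatorname{Var}\hat\Lambda(\zeta)}\le\frac\varepsilon\tau\,e^{1+\tau/2+2\gamma}\sqrt{\frac{\tau d_*}2}\int_0^1\frac{dt}{\sqrt t}\le4\varepsilon Bd,$$

which proves the variance bound.

Finally, $\bar\lambda\le g(\zeta)/\zeta\le(1+\zeta)\bar\lambda$. At $\zeta=\varepsilon/2$, the estimator $\hat\lambda$ thus has bias at most $2\varepsilon\bar\lambda$ and standard deviation at most $16B$. □

*Proof of the upper bound in Theorem 4.1(a).* Simulate a Poisson benchmark of mean $N-N^{2/3}$, which changes $\gamma$ by a factor $1-o(1)$. Clip the estimate to $[0,1]$, and choose

$$\tau=L-4\gamma-4\sqrt{\gamma L}=(1-o(1))L.$$

Then $B\le e^{-2\sqrt{\gamma L}}$, and (4) gives $\varepsilon\le e^{-(2-o(1))\sqrt{\gamma L}}$. □

### 4.3 Spectral Min and Max

For the extremes, the plug-in ratings already have the optimal order of error. Both halves of the argument are standard.

*Proof of Theorem 4.1(c).* Let $W=(C+\gamma I)^{-1/2}$. Each of the matrices $E_A=W(\hat A-A)W$ and $E_C=W(\hat C-C)W$ is a sum of independent centered terms $X_i$, with $\|X_i\|\le1/\gamma$ and $\sum_i\mathbb EX_i^2\preceq I/\gamma$. The matrix Bernstein inequality [13, Theorem 6.1.1] bounds the expected norm of each by

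$$\sqrt{2\log(2d)/\gamma}+\log(2d)/(3\gamma).$$

For a unit vector $x$, the source quotient in direction $Wx$ is $q=x^TWAWx$. The plug-in quotient is

$$\hat q=\frac{q+x^TE_Ax}{1+x^TE_Cx}\in[0,1].$$

Thus $|\hat q-q|=|x^TE_Ax-\hat q\,x^TE_Cx|\le\|E_A\|+\|E_C\|$. Taking extremes over $x$ proves the upper bound.

For the lower bound, give each of $e_1,\dots,e_{d-1}$ probability $\theta$ and a Bernoulli reward of mean $\frac12$. Give $e_d$ the remaining probability $p\ge\theta$ and a Bernoulli reward of mean $(p+\theta)/(4p)$. All source ratings equal $\frac14$.

Now choose one of the first $d-1$ directions uniformly at random, and lower its mean reward by $\delta=\min\{\frac12,\frac14\sqrt{L/\gamma}\}$. This lowers $\lambda_{\min}$ by $\delta/2$. The $\chi^2$ divergence of the resulting mixture from the original benchmark distribution is

$$\frac{(1+4\theta\delta^2)^N-1}{d-1}\le\frac{d^{1/4}}{d-1}\to0.$$

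The two cases cannot be distinguished, so $R_{\min}\gtrsim\delta$. Raising the mean reward instead proves the bound for $R_{\max}$. □

### 4.4 The Cost of the Plug-in Ratings

**Proposition 4.5.** *In the range of Theorem 4.1, there is a source on which the plug-in Spectral Average has expected error $\gtrsim\min\{1,1/\gamma\}$, and the plug-in spectrum has expected error $\gtrsim\min\{1,\gamma^{-1/2}\}$.*

*Proof.* Use the embeddings of the previous construction, with all rewards equal to $1$. Each of the first $d-1$ directions has source rating $\frac12$ and plug-in rating $Z/(Z+\gamma)$, where $Z\sim\mathrm{Bin}(N,\theta)$. The binomial mean deviation satisfies $\mathbb E|Z-\gamma|\gtrsim\min\{\gamma,\sqrt\gamma\}$ [14]. Using $\mathbb EZ=\gamma$ and the Cauchy–Schwarz inequality,

$$\frac12-\mathbb E\frac Z{Z+\gamma}=\mathbb E\frac{(Z-\gamma)^2}{4\gamma(Z+\gamma)}\ge\frac{(\mathbb E|Z-\gamma|)^2}{8\gamma^2}.$$

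Restricting to the event $Z\le\gamma$ also gives

$$\mathbb E\Big|\frac Z{Z+\gamma}-\frac12\Big|\ge\frac{\mathbb E|Z-\gamma|}{8\gamma}.$$

The last direction affects either error by $O(1/d)$. □

## 5 DISCUSSION AND CONCLUSIONS

**Implications for Benchmark Design.** At resolution $\theta=1/d$ and fixed small accuracy, the three ways of using a benchmark have different costs. Fingerprints recover the spectrum from order $d/\log d$ prompts. The plug-in spectrum can require order $d$. Any method for the Spectral Minimum can require order $d\log d$. A benchmark may therefore describe a model's overall capability profile accurately while saying little about its worst direction.

**Kernel Embeddings.** The estimator $d\hat\lambda$ of $\operatorname{Tr}((C+\gamma I)^{-1}A)$ uses only the Gram matrix and the rewards. Its error bound in Proposition 4.4 involves dimension only through $d_*\le(1+4\gamma)\operatorname{Tr}(C(C+\gamma I)^{-1})$. That bound extends to embeddings in the unit ball of a separable Hilbert space, by taking finite-dimensional projections and applying Fatou's lemma. It thus covers this trace for the RBF kernels suggested in [1], and for the population leverage scores of bounded kernels studied in [15].

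**Relation to Clone-Robust Evaluation.** The guarantees in [1] and the axioms of Berriaud and Wattenhofer [16] concern how a score or a weighting reacts when a given set of prompts is edited. Our results concern sampling error. They allow any amount of redundancy in the source, but they do not cover prompts inserted adversarially after sampling.

**Limitations.** The source ratings still depend on the source and on the embedding, so recovering them does not remove those biases. The rates are worst-case and asymptotic in $d$. We have not tested the estimators on real benchmarks, and their constants may matter at current embedding sizes.

**Conclusion.** For independent prompts, and in the stated ranges of $\gamma$, Spectral Ratings are no harder to recover from arbitrary embeddings than from labeled categories. An ordered product of contractions supplies the information that repeat counts supply in the categorical case.

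## A RECOVERING THE SPECTRUM

We prove the upper bound in Theorem 4.1(b). If $\gamma<2L$, simulate a Poisson benchmark of mean $N/32$. Otherwise use mean $N/2$. It then suffices to treat Poisson benchmarks in the two ranges below. In each range we estimate $K\gtrsim\sqrt{\gamma L}$ Chebyshev moments with total expected error $O(1/K)$, and apply (1).

### A.1 Small Ridge: $1/(32L)\le\gamma\le L/16$

Take $\tau=L/2$, so that $B\le d^{-1/8}$. Proposition 4.4 gives $\mathbb E|\hat g(\zeta)-g(\zeta)|\le2\varepsilon$ on $[0,\frac12]$. Since $\gamma\tau\ge1/64$, equations (3) and (4) give $\log(1/\varepsilon)\gtrsim\sqrt{\gamma L}$.

The function $g$ extends analytically to the unit disc. It satisfies $|g|\le1$ on $|\zeta|\le\frac12$, and

$$g(\zeta)=\sum_{k\ge1}\frac{\zeta^k}k\int\lambda^k\,d\nu.$$

Let $q=\lceil\frac14\log(1/\varepsilon)\rceil$, and let $\hat P$ be the polynomial of degree at most $q$ that interpolates $\hat g$ at the nodes $l/(10q)$, for $0\le l\le q$.

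Fix $|\zeta|\le\frac1{10}$. Every node is within $\frac15$ of $\zeta$ and at least $\frac25$ from the circle of radius $\frac12$. Hermite's remainder formula on that circle shows that interpolating the exact values of $g$ has error at most $2^{-q}$ at $\zeta$. The absolute values of the Lagrange basis polynomials at $\zeta$ sum to at most

$$\sum_{l=0}^q\frac{(2q)^q}{l!\,(q-l)!}\le(4e)^q.$$

Therefore

$$\mathbb E|\hat P(\zeta)-g(\zeta)|\le2^{-q}+2\varepsilon(4e)^q\lesssim\varepsilon^{1/6}.$$

By Cauchy's formula, $k$ times the $k$th coefficient of $\hat P$ estimates $\int\lambda^kd\nu$ with expected error $O(k10^k\varepsilon^{1/6})$.

The absolute coefficients of $T_k(2\lambda-1)$ sum to $T_k(3)\le6^k$. Taking $K=\lceil\frac1{50}\log(1/\varepsilon)\rceil$ gives

$$\sum_{k\le K}\mathbb E|\hat\mu_k-\mu_k|\lesssim K^2\,60^K\varepsilon^{1/6}\lesssim K^2\varepsilon^{1/12}\lesssim1/K.$$

### A.2 Large Ridge: $L\le\gamma\le d^{1/15}$

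Here we use complex reward weights. Put

$$t_0=\tfrac12\sqrt{L/\gamma}\le\tfrac12,\qquad \rho=\frac{1-t_0}{1+t_0}\ge e^{-3t_0}.$$

For $\xi=\rho e^{i\alpha}$, let

$$\omega=\frac{1+\xi}{1-\xi},\qquad m(r)=(1-r)\,\omega+\frac r\omega,\qquad \hat U(\alpha)=\frac1d\operatorname{Re}\int_0^{t_0}e^{-t\gamma\omega}\,\Phi(tm)\,\frac{dt}t.$$

**Variance.** Both $\omega$ and $1/\omega$ have real part at least $t_0$. Hence $t\omega$ and $t/\omega$ lie in $\mathbb D_{t_0/t}$, and so does $tm(r)$ by convexity. For $t\le t_0$, Theorem 4.3 gives $\operatorname{Var}\Phi(tm)\le d\cdot t/t_0$. The standard deviation of $\hat U(\alpha)$ is therefore at most $2/\sqrt d$.

**Bias.** The matrix $S=\omega(C-A)+A/\omega$ has a positive semidefinite Hermitian part, so its eigenvalues $s_j$ have nonnegative real parts. We have $\mathbb E\Phi(tm)=\sum_j(1-e^{-ts_j})$. Extending the integral for $\mathbb E\hat U(\alpha)$ to infinity changes it by at most

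$$2\int_{t_0}^\infty e^{-t\gamma t_0}\frac{dt}t\le\frac{2e^{-\gamma t_0^2}}{\gamma t_0^2}\lesssim d^{-1/4}.$$

By Frullani's formula, the extended integral equals

$$\frac1d\log\Big|\det\Big(I+\frac S{\gamma\omega}\Big)\Big|=\frac1d\log\det(I+C/\gamma)+\int\log\big|1-(1-\omega^{-2})\lambda\big|\,d\nu.$$

**Moments.** We have the two identities

$$1-(1-\omega^{-2})\lambda=\frac{1-2\xi(2\lambda-1)+\xi^2}{(1+\xi)^2},\qquad \log(1-2\xi x+\xi^2)=-2\sum_{k\ge1}\frac{\xi^k}kT_k(x).$$

Thus $\hat U(\alpha)+2\log|1+\xi|$ estimates

$$\frac1d\log\det(I+C/\gamma)-2\sum_{k\ge1}\frac{\rho^k\mu_k}k\cos k\alpha$$

with expected error $O(d^{-1/4})$, uniformly in $\alpha$. Its Fourier coefficients yield estimates with $\mathbb E|\hat\mu_k-\mu_k|\lesssim k\rho^{-k}d^{-1/4}$.

Take $K=\lfloor\sqrt{\gamma L}/12\rfloor$, so that $\rho^{-K}\le d^{1/8}$. The total expected error is $O(K^2d^{-1/8})$. This is $o(1/K)$ because $\gamma\le d^{1/15}$. □

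## B LOWER BOUNDS FOR THE AVERAGE AND THE SPECTRUM

We construct two distributions of category frequencies. We show that their counts are indistinguishable while their ratings differ, and then convert them into sources.

### B.1 Two Priors

Let

$$\kappa(u)=\frac{u-\sin u}{u^3}=\frac14\int_{-1}^1(1-|t|)^2e^{itu}\,dt.$$

For real $u$ and $h\ge0$, these expressions give $\kappa(u)\asymp(1+u^2)^{-1}$ and $|\kappa(u+ih)|\lesssim e^h\kappa(u)$.

Let $\varphi(y)=c\,\gamma^{-1/2}\kappa(3y/\sqrt\gamma)^2$, where the absolute constant $c$ makes $\varphi$ a probability density on $\mathbb R$. With $b=6/\sqrt\gamma$,

$$|\varphi(y+ih)|\lesssim e^{bh}\varphi(y)\qquad(h\ge0).\tag{7}$$

Both $\kappa(u)$ and $u\kappa(u)$ are square integrable, with Fourier transforms supported in $[-1,1]$. So the Fourier transforms of $\varphi$ and $y^2\varphi$ vanish outside $[-b,b]$. Plancherel's theorem also gives

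$$\int y^2\varphi(y)\,dy=\frac\gamma9\cdot\frac{\int_0^14(1-t)^2\,dt}{\int_0^1(1-t)^4\,dt}=\frac{20\gamma}{27}.$$

Now fix $h>0$ and $\sigma$ by

$$2h^2=\tfrac12L+\tfrac12\log(1+\gamma)+6\log L,\qquad \sigma=b+4h.$$

Then $\sigma\sqrt\gamma\asymp\sqrt{\gamma L}$. Under the hypotheses of part (a), $\sigma\sqrt\gamma=(2+o(1))\sqrt{\gamma L}$.

The two priors draw $Y$ from the densities $\varphi(y)(1\pm\cos\sigma y)$. Since $\sigma>b$, both have total mass $1$, and both give $\mathbb EY^2=20\gamma/27$.

### B.2 The Counts Are Indistinguishable

Write $\pi_k(x)=e^{-x}x^k/k!$. A count distributed as $\mathrm{Poi}(Y^2)$ equals $k$ with probability $p_k\pm\Delta_k$, where

$$p_k=\int\varphi(y)\pi_k(y^2)\,dy,\qquad \Delta_k=\int\varphi(y)e^{i\sigma y}\pi_k(y^2)\,dy.$$

Shift the second contour up by $h$. Since $|\pi_k((y+ih)^2)|=e^{2h^2}\pi_k(y^2+h^2)$, inequality (7) yields

$$|\Delta_k|\lesssim e^{-2h^2}\,\mathbb E\,\pi_k(X+h^2),\tag{8}$$

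where $X$ is the square of a draw from $\varphi$.

Let $U$ be independent and uniform on $[0,1]$. Then $\pi_k(X+h^2)\le e\,\pi_k(X+h^2+U)$. We compare the density $\tilde f$ of $X+h^2+U$ with the density of $X$, which is

$$f(x)\asymp(\gamma x)^{-1/2}(1+x/\gamma)^{-2}.$$

Put $x_0=2h^2+2\asymp L$.

- For $x\ge x_0$, we have $\tilde f(x)\le\sup_{[x/2,x]}f\lesssim f(x)$.
- For $0<x<x_0$, we have $\tilde f(x)\le1$ and $1/f(x)\lesssim1/f(x_0)\lesssim\sqrt{1+\gamma}\,L^5$, using $\gamma\ge1/L$.

Hence $\tilde f\lesssim\sqrt{1+\gamma}\,L^5f$ everywhere. By (8) and the choice of $h$,

$$|\Delta_k|\lesssim\frac{p_k}{L\sqrt d}.$$

The $\chi^2$ divergence between the two count distributions is $O(1/(L^2d))$. The total variation distance between their $(d-1)$-fold products therefore tends to zero.

### B.3 The Ratings Differ

Let $\nu_\pm$ be the distributions of $\lambda(Y)=Y^2/(Y^2+\gamma)$ under the two priors. Their means differ by

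$$2\int\varphi(y)e^{i\sigma y}\frac{\gamma}{y^2+\gamma}\,dy=2\pi\sqrt\gamma\,\varphi(i\sqrt\gamma)\,e^{-\sigma\sqrt\gamma}\asymp e^{-\sigma\sqrt\gamma}.\tag{9}$$

Here we moved the contour upward to infinity, as (7) permits, and collected the residue at $i\sqrt\gamma$. The factor $\sqrt\gamma\,\varphi(i\sqrt\gamma)=c\,\kappa(3i)^2$ is a positive absolute constant.

For the Wasserstein distance, note that $\sigma\sqrt\gamma\ge6$. So there is an interval $\mathcal I\subset[\sqrt\gamma,3\sqrt\gamma]$ of length at least $0.9\sqrt\gamma$ whose endpoints are zeros of $\cos\sigma y$. Define $\psi(\lambda(y))=\cos\sigma y$ for $y\in\mathcal I$, and set $\psi=0$ elsewhere. Since $\lambda'(y)\asymp\gamma^{-1/2}$ on $\mathcal I$, the function $\psi$ is $O(\sigma\sqrt\gamma)$-Lipschitz. Moreover,

$$\int\psi\,d(\nu_+-\nu_-)=4\int_{\mathcal I}\varphi(y)\cos^2(\sigma y)\,dy\gtrsim1.$$

It follows that

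$$W_1(\nu_+,\nu_-)\gtrsim\frac1{\sigma\sqrt\gamma}\asymp\frac1{\sqrt{\gamma L}}.\tag{10}$$

### B.4 From Priors to Sources

Draw $Y_1,\dots,Y_{d-1}$ independently from one of the priors, and set

$$x_j=Y_j^2\quad(j<d),\qquad x_d=N(1+2d^{-1/4})-(d-1)\frac{20\gamma}{27},\qquad N'=\sum_jx_j.$$

We have $x_d>0$ because $N\ge\gamma d$. The source outputs $e_j$ with probability $x_j/N'$, always with reward $1$. Its ratings are $x_j/(x_j+N'\theta)$.

Under either prior, $Y^2/\gamma$ has a bounded moment of order $7/5$. The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ for independent centered variables and $1\le p\le2$. It gives

$$N'-\mathbb EN'=O_P(\gamma d^{5/7})=o_P(Nd^{-1/4}).$$

So $N'/N\in[1+d^{-1/4},1+3d^{-1/4}]$ with probability tending to one. On this event each of the first $d-1$ ratings is within $3d^{-1/4}$ of $\lambda(Y_j)$. The empirical distribution of the values $\lambda(Y_j)$ is within $O_P(d^{-1/2})$ of $\nu_\pm$ in $W_1$. Therefore

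$$W_1(\nu,\nu_\pm)=O_P(d^{-1/4}).$$

This is negligible compared with (10). When $\gamma=o(L)$, it is also negligible compared with (9).

Finally, observe counts $Z_j\sim\mathrm{Poi}(x_j)$ for $j\le d$, independent given the $x_j$. The last count is independent of the others and has the same distribution under both priors. By Section B.2, every test between the priors has error probabilities summing to $1-o(1)$.

Since $Nd^{-1/4}\gg\sqrt N$, the total count is at least $N$ with probability tending to one. Shuffling the observed prompts and keeping the first $N$ then gives $N$ independent draws from the source.

Suppose that an estimator had worst-case expected error below one tenth of the relevant gap: the difference of means in (9), or the distance in (10). Choose the prior whose target is nearer to its output. By Markov's inequality, this test has error probabilities summing to at most $0.6+o(1)$, a contradiction. Hence

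$$R_{\rm spec}\gtrsim(\gamma L)^{-1/2},$$

and, under the hypotheses of part (a),

$$R_{\rm avg}\gtrsim e^{-\sigma\sqrt\gamma}=e^{-(2+o(1))\sqrt{\gamma L}}.$$

This completes the proof of Theorem 4.1. □
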